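\documentclass[aps,notitlepage,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Tf}{T_{\mathrm{fch}}}
\newcommand{\ev}{\mathbf{e}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Stability of nonlinear vector autoregressive models with delays:\\
a sharp regularization threshold for the forecast horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear vector autoregressive models (NVAR), or next-generation reservoir computers (NG-RC), are fitted one step ahead and then iterated. With delay taps they often diverge, and the ridge parameter $\lambda$ that prevents this is found by trial. We determine the required regularization in the limit of a small sampling step $h$. Suppose the feature library has $\Gamma\ge2$ taps and its degree accommodates $r\ge1$ Lie coefficients of a polynomial flow. For $\lambda\gtrsim h^{2(\Gamma r+1)}$ the forecast is a pseudo-orbit of the true flow, and a suitable $\lambda$ gives a horizon of at least $(\Gamma r-o(1))\ln(1/h)$ Lyapunov times. This holds for every polynomial vector field. Below this threshold, under explicit generic conditions, regression selects a multistep formula beyond Dahlquist's order barrier, and the horizon collapses to order $h\ln(1/h)$. We prove the collapse for all subthreshold $\lambda$ for libraries of any degree without cross-lag products, and for the standard quadratic library. In these cases the least-squares training error has the exact exponent $\Gamma(r+1)$, and any exponent above $\Gamma r+1$ implies collapse. For the full monomial library of arbitrary degree we prove that the threshold exponent is sharp in high dimension.
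\end{abstract}

\maketitle

\section{Introduction}

An NVAR/NG-RC model predicts the next state of a dynamical system as a linear combination of monomials in the present and a few past states \cite{bollt,gauthier}. Training is a single ridge regression. Forecasts are produced by feeding the output back as input, so the trained model acts as a time-stepping scheme. When the data come from a known numerical integrator, regression can recover that integrator \cite{chen}.

Gross \cite{gross} related the training error of these models to the Lie series of the flow map. If a library without delays contains the first $r$ Lie coefficients, the root-mean-square error is of order $h^{r+1}$, and the forecast horizon grows with the logarithm of its inverse. For $\Gamma$ taps he obtained the upper bound $O(h^{\max\{r+1,\Gamma\}})$. His experiments indicate that taps always lower the training error, and that they lengthen the horizon once the library contains the vector field. His horizon estimate, however, is derived for instantaneous features. It leaves open how much of the accuracy gained from delays survives iteration.

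The obstacle is that delays add state variables which the training data hardly explore. Zhang et al.\ \cite{zhang} found that an NG-RC can fit the flow map better and better while losing stability in these directions. They compared the learned weights with the Adams--Bashforth method and showed experimentally that stronger regularization helps. Dos Santos and Bollt \cite{santos} studied the conditioning of the regression and pointed out that no analytical rule guarantees a stable choice of hyperparameters. General analyses express the growth of forecast errors through Lyapunov exponents or Jacobian spectra of the learned model \cite{berry,ainslie}. What is missing is the dependence of these quantities on the training parameters.

For hand-designed integrators the conflict between accuracy and stability is classical. Dahlquist's first barrier limits the order of a zero-stable multistep method \cite{dahlquist,hnw}, and it extends to methods with higher derivatives \cite{reimer,jeltsch}. The theory of dynamics discovery by multistep methods \cite{keller,du,lu} fixes such a method and learns the vector field. In an NVAR the method itself is learned. Its weights can be matrices, can depend on the state, and are adapted to one vector field, so the classical barrier does not apply directly.

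Here we show that the barrier nevertheless governs ridge regression, and that it is crossed at $\lambda\asymp h^{2(\Gamma r+1)}$. Above this value we prove stability and a horizon proportional to the number of taps. Below it we identify the limiting weights and prove that the forecast fails after $O(\ln(1/h))$ steps. The statements are in Sec.~\ref{sec:results}, examples in Sec.~\ref{sec:examples}, and proofs in the appendices.

\section{NVAR/NG-RC model}
\label{sec:model}

We observe the full state of
\begin{equation}
\dot x=f(x),\qquad x\in\R^d,
\end{equation}
with sampling step $h$. The vector field is polynomial of degree $p\ge2$, with leading homogeneous part $f^{\rm top}$. We write $\Phi_t$ for the flow and $L=f\cdot\nabla$. The Lie coefficient $L^jx$ has degree at most $1+j(p-1)$. Fix a library degree $M\ge p$ and a number of taps $\Gamma\ge2$, and put
\begin{equation}
r=\Big\lfloor\frac{M-1}{p-1}\Big\rfloor,\qquad q=\Gamma r+1,\qquad Q=\Gamma(r+1)>q .
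\label{eq:exponents}
\end{equation}
The integer $r$ is the Lie order $r^\ast$ of Ref.~\cite{gross}.

The delay variables are $y=(y_0,\dots,y_{\Gamma-1})$ with $y_k\in\R^d$. On the data they take the values
\[
Y_h(x)=\big(x,\Phi_{-h}x,\dots,\Phi_{-(\Gamma-1)h}x\big).
\]
We consider two libraries. The \emph{full} library consists of all monomials in $y$ of degree at most $M$, as in Refs.~\cite{gauthier,gross}. The \emph{separable} library consists of those monomials that involve at most one $y_k$. It evaluates the same features at each lag, as is done in Ref.~\cite{zhang}.

A model is a map $F(y)=y_0+W(y)$, where the components of the increment $W$ lie in the span of the library. Its residual and training error are
\begin{equation}
R=\Phi_h-F\circ Y_h,\qquad \eps=\|R\|_{L^2(\mu)} .
\label{eq:residual}
\end{equation}
The trained model minimizes
\begin{equation}
\eps^2+\lambda\|W\|^2,
\label{eq:ridge}
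\end{equation}
where $\|W\|$ is the Euclidean norm of the monomial coefficients. The data distribution $\mu$ is a fixed, compactly supported probability measure that gives zero mass to the zero set of every nonzero polynomial. Any compactly supported density qualifies. So does any compactly supported ergodic invariant measure that is not carried by an algebraic hypersurface, because an orbit either lies in a hypersurface or meets it at isolated times.

The forecast from $x$ starts with the exact history $\hat x_n=\Phi_{nh}x$, $1-\Gamma\le n\le0$, and continues by $\hat x_{n+1}=F(\hat x_n,\dots,\hat x_{n-\Gamma+1})$. Its horizon at tolerance $\theta>0$ is
\begin{equation}
\Tf(x)=h\,\inf\{n:\ |\hat x_n-\Phi_{nh}x|>\theta\}.
\label{eq:horizon}
\end{equation}
We let $h\to0$ with $\lambda=\lambda(h)$. We say that the forecasts \emph{collapse} at tolerance $\theta$ if there are constants $0<c<C$ with
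\begin{equation}
\mu\big\{x:\ c\,h\ln(1/h)\le \Tf(x)\le C\,h\ln(1/h)\big\}\longrightarrow1 .
\label{eq:collapse}
\end{equation}
Constants may depend on $f,\mu,M,\Gamma$ and on the compact sets named, but not on $h$ or $\lambda$. ``Almost every $f$'' refers to Lebesgue measure on the coefficients.

\section{Learning with delay-feature libraries}
\label{sec:results}

\subsection{Origin of the threshold}

Both libraries contain the multistep formulas
\begin{equation}
\hat x_{n+1}=\sum_{k=0}^{\Gamma-1}\sum_{j=0}^{r}a_{jk}\,h^j\,(L^jx)(\hat x_{n-k}).
\label{eq:multistep}
\end{equation}
Their stability for small $h$ is decided by the \emph{value weights} $a=(a_k)=(a_{0k})$, through the roots of
\begin{equation}
\chi_a(\zeta)=\zeta^\Gamma-\sum_{k=0}^{\Gamma-1}a_k\zeta^{\Gamma-1-k}.
\label{eq:char}
\end{equation}
The formula of Adams type has value weights $\iota=(1,0,\dots,0)$. It is stable, has error $O(h^q)$, and has $\|W\|=O(h)$. Hermite extrapolation has the smaller error $O(h^Q)$. However, every formula of higher order than the Adams formula has a root outside the unit disk (Lemma~\ref{lem:barrier}), and its value weights differ from $\iota$ by an amount of order one. Passing to such a formula saves about $h^{2q}$ in Eq.~\eqref{eq:ridge} and costs about $\lambda$. This suggests a transition at $\lambda\asymp h^{2q}$. The theorems below establish it for the actual regression, which has many more parameters than Eq.~\eqref{eq:multistep}.

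\subsection{Above the threshold}

\begin{theorem}
\label{thm:stable}
Let $f$ be any polynomial vector field of degree $p$, let the library be full or separable, and let $K\subset\R^d$ be compact. There are constants $C_0,C$ such that, for all small $h$ and all $\lambda\ge C_0h^{2q}$, the trained model satisfies $\eps\le Ch\eta$ and
\begin{equation}
|\hat x_{n+1}-\Phi_h(\hat x_n)|\le C\,h\,\eta,\qquad \eta=h^{\Gamma r}+\sqrt\lambda,
\label{eq:pseudo}
\end{equation}
whenever $\hat x_0,\dots,\hat x_n\in K$. If in addition $\lambda\to0$, then the following hold.
\begin{enumerate}
\item[(i)] Suppose $K=\{V\le1\}$ for a $C^2$ function $V$ with $LV<0$ on $\{V=1\}$. For small $h$, every forecast that starts in $K$ stays in $K$ forever.
\item[(ii)] Suppose $\mu$ is invariant and ergodic with largest Lyapunov exponent $\lambda_1>0$, and $K$ is a neighborhood of $\supp\mu$. For $\mu$-almost every $x$ and every tolerance,
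\[
\Tf(x)\ge(1-o(1))\,\lambda_1^{-1}\ln(1/\eta).
\]
\end{enumerate}
\end{theorem}

In particular, in the setting of (ii),
\begin{equation}
C_0h^{2\Gamma r+2}\le\lambda\le h^{2\Gamma r}
\quad\Longrightarrow\quad
\lambda_1\Tf\ge(\Gamma r-o(1))\ln(1/h).
\label{eq:window}
\end{equation}
The same estimate without delays gives $r\ln(1/h)$. Each tap therefore adds as much guaranteed horizon as the whole instantaneous model provides. The choice $\lambda=h^{2\Gamma r+1}$ lies in the window \eqref{eq:window} for all small $h$ and uses no information about $f$ except its degree.

\subsection{Below the threshold}

We distinguish two cases.
\begin{enumerate}
\item[(a)] \emph{Separable library.} The values of $p$, $M\ge p$ and $\Gamma$ are arbitrary, and $f^{\rm top}$ has no nonconstant polynomial first integral.
\item[(b)] \emph{Full quadratic library.} Here $M=p=2$, and the polynomials
\begin{equation}
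1,\qquad x_i,\qquad L^nx_i\ \ (\Gamma<n\le2\Gamma),\qquad (L^kx_i)(L^lx_j)\ \ (0\le k,l<\Gamma)
\label{eq:rank}
\end{equation}
are linearly independent, each unordered product being listed once.
\end{enumerate}

\begin{theorem}
\label{thm:collapse}
In cases (a) and (b) there is $\theta_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $\lambda=o(h^{2q})$, the forecasts collapse at every tolerance $\theta\le\theta_0$.
\item[(ii)] The condition $\lambda=o(h^{2q})$ is equivalent to $\eps=o(h^q)$.
\item[(iii)] For $\lambda=0$ one has $\eps\asymp h^{Q}$. The coefficients of the model are those of Hermite extrapolation up to $O(h)$, and the forecasts collapse at every tolerance.
\end{enumerate}
\end{theorem}

\begin{proposition}
\label{prop:generic}
Condition (a) holds for almost every $f$ of degree $p$, in every dimension. Condition (b) holds for almost every quadratic $f$ if $d\ge4$ and $\Gamma$ is arbitrary, and also if $d=3$ and $\Gamma=2$.
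\end{proposition}

Theorems~\ref{thm:stable} and \ref{thm:collapse} locate the transition up to a constant factor in $\lambda$. In these cases the least-squares exponent is the product of $r+1$ and $\Gamma$, which improves on their maximum \cite{gross}. Only part of this accuracy can be used. The exponent $q$ is attained by stable models, and a ridge-trained model with any larger exponent collapses.

\subsection{Full libraries of arbitrary degree}

With cross-lag products of high degree there are many more approximate relations among the features. The threshold can still be identified by testing the model at the equilibria of $f$. For an integer $\nu\le Q$, let $\Acal_\nu\subset\C^\Gamma$ be the affine space of value weights of those formulas \eqref{eq:multistep} that extrapolate all polynomials in time of degree less than $\nu$ exactly.

\begin{theorem}
\label{thm:full}
Fix $p\ge2$, $M\ge p$ and $\Gamma\ge2$, and use the full library. For all sufficiently large $d$ and almost every $f$ of degree $p$ with $f(0)=0$, the following holds. If $\lambda=h^{2s}$ with a noninteger $s\in(q,Q)$, then the trained model converges to $\sum_ka^\ast_ky_k$, where $a^\ast$ is the point of $\Acal_{\lceil s\rceil}$ closest to $\iota$. The forecasts collapse at every tolerance.
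\end{theorem}

Thus the exponent $2q$ in Theorem~\ref{thm:stable} cannot be increased, for any $p$, $M$ and $\Gamma$. As $s$ grows, the regression passes through a staircase of unstable formulas that ends with Hermite extrapolation. Similar staircases occur in the flat limit of kernel regression \cite{flat}.

\section{Examples}
\label{sec:examples}

\subsection{Two taps}

The configuration of Ref.~\cite{gauthier} for quadratic systems is $M=\Gamma=2$, so that $r=1$, $q=3$ and $Q=4$. Hermite extrapolation is then
\begin{equation}
\hat x_{n+1}=-4\hat x_n+5\hat x_{n-1}+h\,[\,4f(\hat x_n)+2f(\hat x_{n-1})\,],
\end{equation}
with characteristic roots $1$ and $-5$. This is the textbook example of a consistent method that does not converge \cite{dahlquist,hnw}. Under condition (b), least squares learns its value weights and has training error of order $h^4$. Stability is restored at $\lambda\asymp h^6$, where the training error is of order $h^3$.

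For two taps and general $r$, Eq.~\eqref{eq:moment} below gives the second root of the Hermite formula as
\[
\zeta=(-1)^r\,\frac{\int_0^1t^r(1+t)^r\,dt}{\int_0^1t^r(1-t)^r\,dt}=-5,\ 31,\ -209,\ \dots\qquad(r=1,2,3,\dots).
\]
In case (a), a richer library therefore makes the unregularized model more unstable.

\subsection{The Halvorsen system}
\label{sec:halvorsen}

The Halvorsen system, a primary benchmark of Ref.~\cite{gross}, is $\dot x=-ax-by-bz-y^2$ together with its cyclic permutations. Its leading part is $-D$, where $D=y^2\partial_x+z^2\partial_y+x^2\partial_z$. By Jouanolou's theorem \cite{jouanolou,mns}, $D$ annihilates no nonconstant polynomial. Hence condition (a) holds for all $M$ and $\Gamma$.

Condition (b) holds for $\Gamma=2$. It suffices to check the leading forms of the polynomials \eqref{eq:rank}, degree by degree. Up to degree three they are distinct monomials. In degree four they are the six products of two squares and the cyclic images of
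\[
D^3x=2z^4+4x^2yz .
\]
In degree five they are the cyclic images of
\[
D^4x=12x^2z^3+8xy^3z+4x^4y .
\]
The monomials $x^2yz$ and $x^4y$ and their cyclic images each occur in only one of these forms, which proves independence.

The leading part of the Lorenz-63 system has a vanishing component, and it satisfies neither (a) nor (b). Theorem~\ref{thm:stable} applies to it, but we do not claim that the threshold is sharp there.

\section{Summary}

We have determined how much of the accuracy that an NVAR/NG-RC model gains from delays is available for forecasting. There are three regimes.
\begin{enumerate}
\item[(i)] For $h^{2\Gamma r}\ll\lambda\ll1$ the model is stable, and its guaranteed accuracy is set by $\lambda$.
\item[(ii)] For $h^{2\Gamma r+2}\ll\lambda\le h^{2\Gamma r}$ it is a convergent integrator of order $\Gamma r$, and the guaranteed horizon is proportional to the number of taps.
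\item[(iii)] For $\lambda\ll h^{2\Gamma r+2}$, in the settings of Theorems~\ref{thm:collapse} and \ref{thm:full}, the training error is smaller still and the horizon tends to zero.
\end{enumerate}
The last regime occurs with unlimited noise-free data, exact arithmetic, and a library that contains the vector field. It is caused by the one-step objective itself. Selecting $\lambda$ by one-step validation error does not avoid it, since that error is smallest at $\lambda=0$.

If the loss is summed over $P$ samples with a fixed penalty, the effective $\lambda$ is proportional to $1/P$. The threshold thus offers an explanation of the data-induced instability of Ref.~\cite{zhang}. Our theorems are asymptotic and concern the population loss. Noise and rounding, which can act as implicit regularization in experiments, are not included. For full libraries outside case (b), we have proved collapse only in the setting of Theorem~\ref{thm:full}. The case $\lambda=0$ for these libraries is left open.

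\appendix

\begin{table}[h]
\begin{tabular}{lll}
\hline\hline
Symbol & Description & Definition\\
\hline
$r,\ q,\ Q$ & Lie order, Adams exponent, Hermite exponent & \eqref{eq:exponents}\\
$R,\ \eps$ & Residual, training error & \eqref{eq:residual}\\
$\Tf,\ \theta$ & Forecast horizon, tolerance & \eqref{eq:horizon}\\
$\chi_a$ & Characteristic polynomial of the value weights $a$ & \eqref{eq:char}\\
$E^m_n[v]$ & Library element that approximates $h^nL^nv/n!$ & \eqref{eq:En}\\
$\Acal_\nu$ & Value weights of formulas exact below degree $\nu$ & \eqref{eq:Anu}\\
\hline\hline
\end{tabular}
\caption{Notation used in the proofs.}
\end{table}

\section{Multistep formulas}

\subsection{Hermite formulas}

A \emph{formula with $m$ derivatives} is a functional
\[
G(\varphi)=\sum_{k<\Gamma}\sum_{j\le m}a_{jk}\,\varphi^{(j)}(-k)
\]
on smooth functions $\varphi(\tau)$. Its value weights are $(a_{0k})$. By Hermite interpolation, these formulas correspond bijectively to the linear functionals on polynomials of degree less than $\Gamma(m+1)$. Let $E^m_n$, $0\le n<\Gamma(m+1)$, be the basis dual to the powers $\tau^n$.

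For a polynomial $v(x)$ put $G[v]=\sum a_{jk}h^j(L^jv)(y_k)$. Then $G[v]\circ Y_h=G(\varphi)$ with $\varphi(\tau)=v(\Phi_{\tau h}x)$. Taylor expansion gives, locally uniformly in $x$,
\begin{equation}
E^m_n[v]\circ Y_h=\frac{h^n}{n!}L^nv+O\big(h^{\Gamma(m+1)}\big).
\label{eq:En}
\end{equation}

\begin{lemma}
\label{lem:weights}
The value weights of $E^m_n$, $\Gamma m<n<\Gamma(m+1)$, form a basis of the vectors in $\R^\Gamma$ with zero sum.
\end{lemma}

\begin{proof}
There are $\Gamma-1$ of them, and their sums vanish because $E^m_n(1)=0$. A combination with zero value weights is a formula with $m-1$ derivatives applied to $\varphi'$ (the zero formula if $m=0$). It annihilates all $\varphi'$ of degree less than $\Gamma m$, so it is zero.
\end{proof}

Write $E_n=E^r_n$, with value weights $a^{(n)}$. Hermite extrapolation is $H=\sum_{n<Q}E_n$, with value weights $a^H$. In this notation
\begin{equation}
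\Acal_\nu=a^H+\operatorname{span}_\C\{a^{(n)}:\ \nu\le n<Q\}.
\label{eq:Anu}
\end{equation}
Let $\omega(\tau)=\prod_{k<\Gamma}(\tau+k)$. The power $\tau^Q$ differs from its Hermite interpolant by $\omega^{r+1}$. Hence $H(\tau^Q)=1-(\Gamma!)^{r+1}$ and
\begin{equation}
(\Phi_hx)_i-H[x_i]\circ Y_h=\frac{(\Gamma!)^{r+1}}{Q!}\,h^QL^Qx_i+O(h^{Q+1}).
\label{eq:Herror}
\end{equation}

\subsection{The order barrier}

The next lemma is a version of the Dahlquist--Reimer barrier for explicit formulas \cite{dahlquist,reimer,jeltsch}. We give a proof because we need complex weights and a root strictly outside the unit disk.

\begin{lemma}
\label{lem:barrier}
There is $\gamma=\gamma(\Gamma,r)>0$ such that $\chi_a$ has a root of modulus at least $1+\gamma$ for every $a\in\Acal_{q+1}$.
\end{lemma}

\begin{proof}
Put $m=\Gamma-1$. Since $\sum a_k=1$, we can write $\chi_a(\zeta)=(\zeta-1)\sum_{j=0}^mc_j\zeta^{m-j}$ with $c_0=1$. The polynomial $\varphi(\tau)=\int_0^\tau\omega^r$ has degree $q$, and its derivatives of orders $1,\dots,r$ vanish at the nodes. Exactness on $\varphi$ gives
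\begin{equation}
\sum_{j=0}^mc_jI_j=0,\qquad I_j=\int_0^1\omega(t-j)^r\,dt .
\label{eq:moment}
\end{equation}
For $0<t<1$, the sign of $\omega(t-j)$ is $(-1)^j$, and
\[
u_j(t):=\binom mj\frac{|\omega(t-j)|}{\omega(t)}=\prod_{i=1}^j\Big(1-\frac ti\Big)\prod_{i=m-j+1}^m\frac{i}{i+t}.
\]
Thus $1=u_0>u_1>\dots>u_m>0$ and $u_1\le1-t$. Suppose that all roots of $\chi_a$ lie in the closed unit disk.

Let $r\ge2$. Then $|c_j|\le\binom mj$. Since $\omega^r$ increases on $[0,1]$ and $(1-t)^2$ decreases, Chebyshev's integral inequality gives
\[
\sum_{j\ge1}|c_jI_j|\le\sum_{j=1}^m\binom mj^{-1}\int_0^1\omega^r(1-t)^2dt\le\frac{I_0}{3}\Big(1+\frac{m-1}{m}\Big)<I_0 .
\]
This contradicts Eq.~\eqref{eq:moment}.

Let $r=1$. The left side of Eq.~\eqref{eq:moment} is symmetric in the $m$ roots of $\chi_a/(\zeta-1)$ and affine in each. By Walsh's coincidence theorem \cite{rahman}, the value of such a function at points of a closed disk is also taken with all arguments equal to one point $z$ of the disk. Hence $\sum_j\beta_jz^j=0$ with $|z|\le1$, where the numbers $\beta_j=\int_0^1\omega u_j$ are positive and strictly decreasing. Multiplication by $1-z$ gives
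\[
\beta_0=\sum_{j=1}^m(\beta_{j-1}-\beta_j)z^j+\beta_mz^{m+1}.
\]
The coefficients on the right are positive and sum to $\beta_0$. This forces $z=1$, which is not a zero of $\sum_j\beta_jz^j$.

So the largest root modulus exceeds one throughout $\Acal_{q+1}$. It is continuous and tends to infinity with $|a|$, and therefore attains its minimum.
\end{proof}

\section{Training error and forecast horizon}

\subsection{Uniform control of the residual}

\begin{lemma}
\label{lem:sup}
Let $\|W\|$ be bounded. For every compact $K\subset\C^d$ and integer $N\ge1$, one has $\sup_K|R|\le C(\eps+h^N)$ for small $h$. If also $\eps\ge ch^Q$, every sequence $h\to0$ has a subsequence along which $R/\eps$ converges locally uniformly to a nonzero polynomial map.
\end{lemma}

\begin{proof}
Expand $\Phi_h$ and $Y_h$ in $h$, holding $W$ fixed. This gives $R=R_N+O(h^N)$ uniformly on compact sets, where $R_N$ is a polynomial map of degree at most $M+N(p-1)$. On this finite-dimensional space, $\|\cdot\|_{L^2(\mu)}$ is a norm. This proves the first claim. For the second, take $N=Q+1$ and note that the norm of $R_N/\eps$ tends to one.
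\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

The Adams increment
\[
W^A_i=h\sum_{n<\Gamma r}\frac{E^{r-1}_n[f_i]}{n+1}
\]
belongs to both libraries. It has norm $O(h)$ and, by Eq.~\eqref{eq:En}, residual $O(h^q)$. Comparison in Eq.~\eqref{eq:ridge} yields $\eps^2+\lambda\|W\|^2\le C(h^{2q}+\lambda h^2)$. Consequently
\begin{equation}
\|W\|\le C\big(h+C_0^{-1/2}\big),\qquad \eps\le Ch\eta,\qquad \sup_K|R|\le Ch\eta,
\label{eq:smallW}
\end{equation}
where the last bound uses Lemma~\ref{lem:sup}. The constants are independent of $C_0\ge1$.

Define the defects $\Delta_n=\hat x_n-\Phi_h(\hat x_{n-1})$, which vanish on the initial history. Suppose $\hat x_0,\dots,\hat x_n\in K$. Telescoping, with the Lipschitz bound for the flow on a fixed large ball, gives
\[
|\hat x_{n-k}-\Phi_{-kh}(\hat x_n)|\le C\sum_{j<k}|\Delta_{n-j}|\qquad(k<\Gamma).
\]
By the definition of $R$,
\[
\Delta_{n+1}=W(\hat x_n,\dots,\hat x_{n-\Gamma+1})-W(Y_h(\hat x_n))-R(\hat x_n).
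\]
Therefore
\[
|\Delta_{n+1}|\le C'\|W\|\max_{j\le\Gamma-2}|\Delta_{n-j}|+\sup_K|R| .
\]
For large $C_0$ and small $h$, Eq.~\eqref{eq:smallW} gives $C'\|W\|\le\frac12$. Induction then gives $|\Delta_{n+1}|\le2\sup_K|R|$, which is Eq.~\eqref{eq:pseudo}.

\emph{Part (i).} In a fixed neighborhood of $\{V=1\}$, one step of the flow lowers $V$ by at least $ch$, while the defect changes it by $O(h\eta)=o(h)$. On the rest of $K$ we have $V\le1-c'$, and one forecast step changes $V$ by $O(h)$. In both cases $\hat x_{n+1}\in K$.

\emph{Part (ii).} Fix $\delta>0$ and put $\kappa=\lambda_1+\delta$. The function $B(x)=\sup_{t\ge0}e^{-\kappa t}\|D\Phi_t(x)\|$ is finite almost everywhere. The difference $\ln B\circ\Phi_s-\ln B$ is uniformly bounded for $0\le s\le1$. By the ergodic theorem $s^{-1}\ln B(\Phi_sx)$ converges, and by recurrence its limit is zero. Thus, for almost every $x$,
\[
\|D\Phi_t(\Phi_sx)\|\le C_xe^{\delta s+\kappa t}\qquad(s,t\ge0).
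\]
Let $\xi_n=\hat x_n-\Phi_{nh}x$. The second derivative of $\Phi_h$ is $O(h)$. While the forecast stays in $K$, Eq.~\eqref{eq:pseudo} and variation of constants give, for $nh\le T$,
\[
|\xi_n|\le B_T\sum_{m<n}h\,e^{\kappa(n-1-m)h}\big(\eta+|\xi_m|^2\big),\qquad B_T=C_x'e^{\delta T}.
\]
Put $A=2B_T/\kappa$. If $|\xi_m|\le A\eta e^{\kappa mh}$ for $m<n$, the right side is at most
\[
\tfrac12A\eta e^{\kappa nh}\big(1+A^2\eta e^{\kappa T}\big).
\]
Take $T=\ln(1/\eta)/(\lambda_1+4\delta)$. Then $A^2\eta e^{\kappa T}\to0$, so the induction closes and $\max_{nh\le T}|\xi_n|\to0$. In particular the forecast stays in $K$ and $\Tf\ge T$ for small $h$. Letting $\delta\to0$ along a sequence completes the proof. \qed

\subsection{From unstable weights to collapse}

An unstable root alone does not prove collapse, because the forecast starts from exact data. The next lemma shows that the residual excites the instability.

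\begin{lemma}
\label{lem:escape}
Along a sequence $h\to0$, let $\|W\|\le C_1$, $ch^Q\le\eps\le h$, and $F\to F_0$. Suppose that
\begin{equation}
\partial_{y_k}F_0(x,\dots,x)=a_k\,\mathrm{Id}+a'_k\,\Theta(x),
\label{eq:commuting}
\end{equation}
where $\Theta(x)$ is a matrix and $a+\vartheta a'\in\Acal_{q+1}$ for all $\vartheta\in\C$. Then the forecasts collapse at every tolerance $\theta\le\theta_0$, and at every tolerance if $F_0$ is linear. The number $\theta_0>0$ and the constants in Eq.~\eqref{eq:collapse} depend on the sequence only through $C_1$.
\end{lemma}

\begin{proof}
Put $x_n=\Phi_{nh}x$ and $\xi_n=x_n-\hat x_n$. For $x\in\supp\mu$ and $n=O(\ln(1/h))$, we have $x_n-x\to0$ uniformly. As long as the errors are at most $\theta$,
\begin{equation}
\xi_{n+1}=\sum_kA_{k,n}\xi_{n-k}+R(x_n),\qquad \|A_{k,n}-A_k\|\le\delta,
\label{eq:errrec}
\end{equation}
where $A_k$ is the matrix \eqref{eq:commuting} and $\delta=O(\theta)+o(1)$ for $\theta\le1$. If $F_0$ is linear, then $\delta=o(1)$ for every fixed $\theta$. By Lemma~\ref{lem:sup}, $|R(x_n)|\le C\eps\le Ch$. The error therefore grows at most geometrically from size $O(h)$, which gives the lower bound in Eq.~\eqref{eq:collapse}.

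For the upper bound it suffices to treat subsequences along which $R/\eps\to\bar R$, a nonzero polynomial map. Fix $x\in\supp\mu$ with $\bar R(x)\ne0$. This excludes only a null set. Choose $C$ with $C\ln(1+\gamma/3)>Q$, and put $N=\lfloor C\ln(1/h)\rfloor$. Suppose that, for infinitely many $h$, $|\xi_n|\le\theta$ for all $n\le N$. We derive a contradiction by the Lyapunov--Perron method.

Write Eq.~\eqref{eq:errrec} as $z_{n+1}=\mathsf Az_n+g_n$. Here $z_n=(\xi_n,\dots,\xi_{n-\Gamma+1})$, $z_0=0$, $\mathsf A$ is the block companion matrix of the $A_k$, and $|g_n|=O(\eps+\delta|z_n|)$. There are at most $d\Gamma$ eigenvalues. Hence some $\rho\in[1+\gamma/3,1+2\gamma/3]$ is separated from all their moduli by a distance that depends only on $\gamma,d,\Gamma$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for $|\zeta|<\rho$ and $|\zeta|>\rho$. Then
\[
z_n=\sum_{m<n}\mathsf A^{n-1-m}\Pi_-g_m-\sum_{m=n}^{N-1}\mathsf A^{n-1-m}\Pi_+g_m+\mathsf A^{n-N}\Pi_+z_N .
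\]
By Cramer's rule the resolvent is uniformly bounded on an annulus of fixed width around $|\zeta|=\rho$. So $(\mathsf A/\rho)^j\Pi_-$ and $(\mathsf A/\rho)^{-j}\Pi_+$ decay geometrically in $j\ge0$, with uniform constants. It follows that $S=\max_{n\le N}\rho^{-n}|z_n|$ satisfies
\[
S\le O(\eps)+C_2\big(\delta S+\theta\rho^{-N}\big),
\]
where $C_2$ depends on the sequence only through $C_1$. Choose $\theta_0$ so that $C_2\delta\le\frac12$ for small $h$. Since $\rho^{-N}=O(h^Q)=O(\eps)$, we obtain $|\xi_n|\le C_3\eps\rho^n$ for $n\le N$.

For each fixed $n$ the errors tend to zero, so $A_{k,n}\to A_k$. Hence $\xi_n/\eps$ converges to the solution of
\[
\bar\xi_{n+1}=\sum_kA_k\bar\xi_{n-k}+\bar R(x),\qquad \bar\xi_n=0\ \ (n\le0),
\]
and $|\bar\xi_n|\le C_3\rho^n$ for all $n$.

This solution stays in the complex span of the vectors $\Theta(x)^j\bar R(x)$. On that space, take a left eigenvector $\ell$ of $\Theta(x)$, with eigenvalue $\vartheta$. We have $\ell(\bar R(x))\neq0$, since otherwise $\ell$ would vanish on the whole space. Applying $\ell$ to the recurrence gives, for $|\zeta|>\rho$,
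\[
(\zeta-1)\,\chi_{a+\vartheta a'}(\zeta)\sum_{n}\ell(\bar\xi_n)\zeta^{-n}=\ell(\bar R(x))\,\zeta^\Gamma .
\]
By Lemma~\ref{lem:barrier} the left side vanishes at a point with $|\zeta|\ge1+\gamma>\rho$. The right side does not, which is the contradiction. Thus, for almost every $x$, eventually $\Tf(x)\le Nh$, and dominated convergence gives Eq.~\eqref{eq:collapse}.
\end{proof}

\section{Feature-library structure and the ridge solution}

\subsection{A basis adapted to the data}

Let $\Vcal$ be the set of monomials in $x$ of degree between $1$ and $M-r(p-1)$. These degrees are less than $p$. In case (b), $\Vcal=\{x_1,\dots,x_d\}$.

\begin{lemma}
\label{lem:basis}
In cases (a) and (b), the span of the library has, for small $h$, a basis $b_\beta$ that depends polynomially on $h$ and is still a basis at $h=0$, with the following properties.
\begin{enumerate}
\item[(1)] There are integers $0\le o_\beta<Q$ with $b_\beta\circ Y_h=h^{o_\beta}(g_\beta+O(h))$. The polynomials $g_\beta$ and $L^Qx_1,\dots,L^Qx_d$ are linearly independent.
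\item[(2)] The elements with $o_\beta\ge q$ are the $E_n[v]$ with $v\in\Vcal$ and $q\le n<Q$, for which $o_\beta=n$. In case (b) there may also be homogeneous quadratics that vanish to second order on the diagonal $y_0=\dots=y_{\Gamma-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case (a).} We arrange the polynomials in chains, as in the Brunovsk\'y form of control theory \cite{brunovsky}. By assumption, $f^{\rm top}\cdot\nabla$ is injective on homogeneous polynomials of each positive degree. In each positive degree choose a basis of a complement of its image, and call these polynomials generators. In degrees less than $p$ the image is zero, and we choose the monomials. By induction on the degree, the constant $1$ and the $L^ju$, with $u$ a generator and $j\ge0$, form a basis of all polynomials. Those of degree at most $M$ span the instantaneous library.

Let $u$ be a generator of degree at most $M$ and put $\varrho=\lfloor(M-\deg u)/(p-1)\rfloor\le r$. For $m=0,\dots,\varrho$ and $v=L^{\varrho-m}u$, take the elements
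\[
v(y_0)\quad(\text{order }0),\qquad E^m_n[v]\quad(\text{order }n),\quad \Gamma m<n<\Gamma(m+1).
\]
Add the constant $1$. By Lemma~\ref{lem:weights}, at $h=0$ the elements belonging to $v$ form a basis of the span of $v(y_0),\dots,v(y_{\Gamma-1})$. So we have a basis of the library.

By Eq.~\eqref{eq:En}, the corresponding $g_\beta$ are nonzero multiples of $L^ju$, with
\[
j=\varrho-m\qquad\text{or}\qquad j=\varrho+(\Gamma-1)m+l,\quad 1\le l<\Gamma .
\]
These indices are distinct and less than $Q$. Since the $x_i$ are generators, (1) follows. An order of at least $q$ requires $m=\varrho=r$, that is, $v=u\in\Vcal$. This is (2).

\emph{Case (b).} Let $\delta_i^k$ be the $k$th backward difference of the $i$th components of $y_0,\dots,y_k$, so that $\delta^k_i\circ Y_h=h^k(L^kx_i+O(h))$. Take $1$, the components of $y_0$, the $E_n[x_i]$ with $q\le n<Q$, and the products $\delta^k_i\delta^l_j$ with $k,l<\Gamma$. At $h=0$ this is a basis, by Lemma~\ref{lem:weights}. Property (1) is the independence of the polynomials \eqref{eq:rank}. A product of order $k+l\ge q=\Gamma+1$ has $k,l\ge2$, so both factors vanish on the diagonal. This is (2).
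\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}}

The regression decouples over the output components. Fix a component $i$ and write
\[
F_i=H[x_i]+\sum_\beta c_\beta b_\beta .
\]
By Eq.~\eqref{eq:Herror} and Lemma~\ref{lem:basis}(1), its training error satisfies, uniformly in the $c_\beta$,
\begin{equation}
\eps_i^2\asymp h^{2Q}+\sum_\beta c_\beta^2h^{2o_\beta}.
\label{eq:diag}
\end{equation}
Comparison with $c=0$ and the normal equations give, respectively,
\begin{equation}
\eps_i^2+\lambda\|W_i\|^2\le C(h^{2Q}+\lambda),\qquad
\lambda\,|\langle W_i,b_\beta\rangle|\le C\eps_i\,h^{o_\beta}.
\label{eq:normal}
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the scalar product of monomial coefficients. If $\lambda\le h^{2Q}$, then $\eps_i\asymp h^Q$ and $c_\beta=O(h)$. If $\lambda\ge h^{2Q}$, then $\|W_i\|\le C$. Thus $\|W\|$ and the $c_\beta$ are bounded uniformly in $\lambda\ge0$, and always $\eps\ge ch^Q$.

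\emph{Part (iii).} For $\lambda=0$ we have just shown that $\eps\asymp h^Q$ and $c_\beta=O(h)$. The limit $F_0=\sum a^H_ky_k$ is linear, and $a^H\in\Acal_{q+1}$. Lemma~\ref{lem:escape} applies with $a'=0$.

\emph{Part (i).} The constants of Lemma~\ref{lem:escape} are uniform, so we may pass to subsequences. Assume that all $c_\beta$ converge and that $\lambda/h^{2n}$ converges in $[0,\infty]$ for each $n\le Q$. If $\lambda=o(h^{2Q-2})$, then all $c_\beta\to0$ and we conclude as in (iii).

Otherwise let $\nu$ be the least integer for which $\lambda/h^{2\nu}$ has a nonzero limit. Then $q<\nu<Q$ and $\eps=O(\sqrt\lambda)$. Equations~\eqref{eq:diag} and \eqref{eq:normal} give
\begin{equation}
c_\beta\to0\quad(o_\beta<\nu),\qquad \langle W_i,b_\beta\rangle\to0\quad(o_\beta>\nu).
\label{eq:split}
\end{equation}
For $v\in\Vcal$, let $w_{iv}\in\R^\Gamma$ collect the limiting coefficients of $v(y_0),\dots,v(y_{\Gamma-1})$ in $W_i$. By Eq.~\eqref{eq:split} and Lemma~\ref{lem:basis}(2), all other terms in the limit vanish to second order on the diagonal. Moreover,
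\[
w_{iv}\in\mathbf 1_{v=x_i}\,(a^H-\iota)+\operatorname{span}\{a^{(n)}:n\ge\nu\},
\qquad w_{iv}\perp a^{(n)}\quad(n>\nu).
\]
Let $\mathcal P$ be the orthogonal projection onto the complement of $\operatorname{span}\{a^{(n)}:n>\nu\}$. Since $w_{iv}=\mathcal Pw_{iv}$, there are numbers $t_{iv}$ with
\[
w_{iv}=\mathbf 1_{v=x_i}\,\mathcal P(a^H-\iota)+t_{iv}\,\mathcal Pa^{(\nu)} .
\]
This is Eq.~\eqref{eq:commuting} with $a=\iota+\mathcal P(a^H-\iota)$, with $a'=\mathcal Pa^{(\nu)}$, and with $\Theta$ the Jacobian of $x\mapsto(\sum_vt_{iv}v(x))_i$. We have $a+\vartheta a'\in\Acal_\nu\subset\Acal_{q+1}$ for all $\vartheta$, so Lemma~\ref{lem:escape} applies.

\emph{Part (ii).} If $\lambda=o(h^{2q})$, then $\eps=o(h^q)$ by Eq.~\eqref{eq:normal}. Conversely, suppose that $\eps=o(h^q)$ and $\lambda\ge ch^{2q}$ along a sequence on which the coefficients converge. Then $c_\beta\to0$ for $o_\beta\le q$, and $\langle W_i,b_\beta\rangle\to0$ for $o_\beta\ge q$. For $v=x_i$, the vector $w_{iv}$ therefore lies in $\Acal_{q+1}-\iota$ and has zero sum. By Lemma~\ref{lem:weights} it is also orthogonal to all vectors with zero sum. So it vanishes, and $\iota\in\Acal_{q+1}$. Since $\chi_\iota=\zeta^{\Gamma-1}(\zeta-1)$, this contradicts Lemma~\ref{lem:barrier}. \qed

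\subsection{Proof of Proposition \ref{prop:generic}}

Each condition requires countably many matrices, with entries polynomial in the coefficients of $f$, to be injective. It suffices to give an example for each matrix.

\emph{Condition (a).} Take $f_i=x_i^p$. Given a nonconstant polynomial $u$, let $x_i$ be the first variable that occurs in it, and let $x^\alpha$ be its lexicographically largest monomial. Then $\alpha_i>0$, and the monomial $x^\alpha x_i^{p-1}$ occurs in $Lu$ without cancellation.

\emph{Condition (b).} For $d=3$ and $\Gamma=2$ the example is in Sec.~\ref{sec:halvorsen}. For $d\ge4$ take
\[
f_i=x_i^2+\sigma x_{i+1}x_{i+2},
\]
with indices modulo $d$. We claim that, for each $n$ and all but finitely many $\sigma$, the products $(L^kx_i)(L^lx_j)$ with $k+l=n$ are independent. This is clear for $n=0$, so let $n\ge1$.

Write $L=L_0+\sigma L_1$. Then $L^kx_i=k!\,x_i^{k+1}+\sigma Z_{ik}+O(\sigma^2)$, where
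\[
Z_{ik}=\sum_{m<k}(m+1)!\,L_0^{k-1-m}\big(x_i^mx_{i+1}x_{i+2}\big).
\]
This polynomial involves only $x_i,x_{i+1},x_{i+2}$ and is divisible by $x_{i+1}x_{i+2}$. For $k\ge1$ it is not divisible by $x_i$.

If the claim fails, there is a relation whose coefficients are polynomials in $\sigma$, not all zero at $\sigma=0$. At $\sigma=0$ the products with $i\ne j$ are distinct monomials in two variables, so their coefficients vanish there. What remains at $\sigma=0$ is $\sum_{i,k}c_{ik}(L^kx_i)(L^{n-k}x_i)$, with $c_{ik}=c_{i,n-k}$ not all zero. At first order in $\sigma$, the monomials in three variables give
\[
\sum_i\sum_kc_{ik}\,(n-k)!\,x_i^{n-k+1}Z_{ik}=0 .
\]
For $d\ge4$ the triples $\{i,i+1,i+2\}$ are distinct, so each inner sum vanishes. Choose $i$ with some $c_{ik}\neq0$ and take the largest such $k$. By symmetry $k\ge1$. This term alone contains the lowest power of $x_i$, so the inner sum is nonzero. This proves the claim.

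Finally, let $B_i$ be the symmetric bilinear form of $f_i$. For $n>\Gamma$, the Leibniz rule expands $L^nx_i=L^{n-1}f_i$ in products with $k+l=n-1$. The terms with $k=0$ or $l=0$ sum to $2B_i(x,L^{n-1}x)$. These products are absent from the list \eqref{eq:rank}, and the $B_i$ are independent. The claim therefore implies (b). \qed

\section{Full libraries: proof of Theorem \ref{thm:full}}

\subsection{A generic condition at the equilibria}

Put $m_0=M+Q(p-1)$. Let $\mathcal B=\R[x]/(f^{\rm top})$ be the graded quotient by the components of $f^{\rm top}$, and let $\ev_1,\dots,\ev_d$ be the unit rows.

\begin{lemma}
\label{lem:generic}
For large $d$, almost every $f$ of degree $p$ with $f(0)=0$ has the following properties.
\begin{enumerate}
\item[(1)] The only complex zero of $f^{\rm top}$ is $0$, and all complex zeros of $f$ are simple.
\item[(2)] The map $v\mapsto v\,Df^{\rm top}$ is injective on rows $v\in\mathcal B^d$ of degree at most $m_0$.
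\end{enumerate}
\end{lemma}

\begin{proof}
These conditions are Zariski open, and $f_i=x_i^p-x_i$ satisfies (1). We construct an example for (2).

Take $(p+1)m_0^2$ integers with distinct pairwise differences. Split them into $m_0^2$ sets of size $p+1$, and mark one point in each set. Let $d$ exceed twice their diameter. Call the translates of these sets modulo $d$ \emph{blocks}, and call the marked point of a block its \emph{owner}. Each point owns $m_0^2$ blocks, and two blocks share at most one point. Put
\[
f^{\rm top}_i=x_i^p+\sigma U_i,\qquad U_i=\sum_{T\text{ owned by }i}\ \prod_{l\in T\setminus\{i\}}x_l .
\]
For small $\sigma$, the monomials with all exponents less than $p$ form a basis of $\mathcal B$. In this basis the map in (2) is a rational matrix function $S_0+\sigma S_1+O(\sigma^2)$. The kernel of $S_0$ is spanned by the $x^\alpha\ev_i$ with $\alpha_i\ge1$. Its image is spanned by basis elements with $\alpha_i=p-1$. Using $x_i^p=-\sigma U_i$ in $\mathcal B$, we find on the kernel
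\begin{equation}
(x^\alpha\ev_i)S_1=x^\alpha\nabla U_i-p\,\frac{x^\alpha}{x_i}\,U_i\,\ev_i\pmod{x_1^p,\dots,x_d^p}.
\label{eq:S1}
\end{equation}
If (2) failed for all small $\sigma$, there would be a nonzero $v\in\ker S_0$ with $vS_1$ in the image of $S_0$.

Let $x^\alpha\ev_i$ occur in $v$, and let $\Sigma\ni i$ be the support of $\alpha$. Call a point \emph{bad} if it lies in $\Sigma\setminus\{i\}$, or if it is the only point outside $\Sigma$ of some block. Such a block is determined by two of its points in $\Sigma$. So there are at most $m_0-1+\binom{m_0}2<m_0^2$ bad points. The blocks owned by $i$ are disjoint apart from $i$, so one of them, $T$, has no bad point. Pick $j\in T\setminus\{i\}$. Then $T$ is the only block through $j$ inside $\Sigma\cup T$, since any other would make $j$ bad.

Consider the basis element
\[
x^\alpha\prod_{l\in T\setminus\{i,j\}}x_l\ \ev_j .
\]
Its exponent of $x_j$ is zero, so it does not occur in the image of $S_0$. Suppose it arises in Eq.~\eqref{eq:S1} from $x^{\alpha'}\ev_{i'}$ and a block $T'$ owned by $i'$. Inspection of the two terms shows that $j\in T'\subset\Sigma\cup T$. Hence $T'=T$, $i'=i$ and $\alpha'=\alpha$. Its coefficient in $vS_1$ is therefore that of $x^\alpha\ev_i$ in $v$, which is nonzero. This is a contradiction.
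\end{proof}

\subsection{Order conditions for the linear coefficients}

\begin{lemma}
\label{lem:test}
Let $f$ be as in Lemma~\ref{lem:generic}, and consider models in the full library with bounded $\|W\|$. Then $\eps\ge ch^Q$. If $\eps=o(h^{\nu-1})$ with $q<\nu\le Q$, then in every limit of $F$ and for every $i$, the coefficients of $(y_0)_i,\dots,(y_{\Gamma-1})_i$ in $F_i$ form a vector in $\Acal_\nu$.
\end{lemma}

\begin{proof}
Put $J=Df$ and $A_k(x)=\partial_{y_k}F(x,\dots,x)$. The entries of $A_k$ have degree less than $M$. On the finite set $Z$ of complex zeros of $f$, Lemma~\ref{lem:sup} and Cauchy's estimate give
\begin{equation}
DR=e^{hJ}-\sum_kA_ke^{-khJ}=O(\eps+h^{Q+1}).
\label{eq:test}
\end{equation}
The zeros are simple, so the polynomial functions on $Z$ form the algebra $\R[x]/(f)$. Since $f^{\rm top}$ vanishes only at $0$, the leading forms of the ideal $(f)$ are generated by $f^{\rm top}$ (Macaulay's theorem, see Ref.~\cite{moller}). Thus the graded algebra associated with the filtration by degree is $\mathcal B$.

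We form chains as in Lemma~\ref{lem:basis}. In each degree, choose homogeneous polynomial rows $u$ that represent a basis of a complement of the image of $Df^{\rm top}$ in $\mathcal B^d$. In degree zero take the $\ev_l$. By Lemma~\ref{lem:generic}(2), for every $m\le m_0$ the rows $uJ^j$ with $\deg u+j(p-1)\le m$ form a basis of the rows on $Z$ of degree at most $m$.

Expand row $i$ of $A_k$ in this basis. All coefficients are bounded. Let $h^ja_{jk}$ be the coefficient of $\ev_iJ^j$, where necessarily $j\le r$. Let $G$ be the formula with weights $a_{jk}$. Expand the exponentials in Eq.~\eqref{eq:test} through order $h^Q$. All resulting rows have degree at most $m_0$, and the coefficient of $\ev_iJ^n$ in row $i$ gives
\begin{equation}
\frac{h^n}{n!}\big(1-G(\tau^n)\big)=O(\eps+h^{Q+1}),\qquad 0\le n\le Q .
\label{eq:ordercond}
\end{equation}
If $\eps=o(h^Q)$ along a sequence, then $G\to H$ and $H(\tau^Q)=1$, which is false. This proves the first claim.

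Now let $\eps=o(h^{\nu-1})$. Then $G=\sum_{n<Q}G(\tau^n)E_n$ with $G(\tau^n)\to1$ for $n<\nu$. The value weights $a_{0k}$ are bounded. By Lemma~\ref{lem:weights} the remaining numbers $G(\tau^n)$ are bounded too. Hence all $a_{jk}$ are bounded, and every limit of $(a_{0k})$ lies in $\Acal_\nu$. The same argument for the chain of $\ev_l$, $l\ne i$, with $1$ replaced by $0$ in Eq.~\eqref{eq:ordercond}, shows that the coefficient of $\ev_lJ^j$ is $O(h^j)$.

Finally, evaluate the expansion at $0\in Z$. The chains with $\deg u>0$ vanish there, so $A_k(0)_{ii}=a_{0k}+O(h)$. The left side is the coefficient of $(y_k)_i$ in $F_i$.
\end{proof}

\subsection{Identification of the ridge solution}

Let $\lambda=h^{2s}$ and $\nu=\lceil s\rceil$, so that $q<\nu\le Q$ and $\nu-1<s<\nu$. The point $a^\ast\in\Acal_\nu$ closest to $\iota$ is real. It is the vector of value weights of a real formula that is exact below degree $\nu$. The corresponding model has training error $O(h^\nu)=o(\sqrt\lambda)$. Comparison in Eq.~\eqref{eq:ridge} gives
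\[
\|W\|^2\le d\,|a^\ast-\iota|^2+o(1),\qquad \eps=O(\sqrt\lambda)=o(h^{\nu-1}).
\]
By Lemma~\ref{lem:test}, in any limit the coefficients of $(y_k)_i$ in $W_i$ contribute at least $|a^\ast-\iota|^2$ to $\|W\|^2$, for each $i$. Equality must hold, and all other coefficients must vanish. Hence $F\to\sum_ka^\ast_ky_k$. This limit is linear, $a^\ast\in\Acal_{q+1}$, and $\eps\ge ch^Q$. Lemma~\ref{lem:escape} gives collapse at every tolerance. \qed

\begin{thebibliography}{99}

\bibitem{bollt} E.~Bollt, On explaining the surprising success of reservoir computing forecaster of chaos? The universal machine learning dynamical system with contrast to VAR and DMD, Chaos \textbf{31}, 013108 (2021).

\bibitem{gauthier} D.~J.~Gauthier, E.~Bollt, A.~Griffith, and W.~A.~S.~Barbosa, Next generation reservoir computing, Nat. Commun. \textbf{12}, 5564 (2021).

\bibitem{chen} T.-C.~Chen, S.~G.~Penny, T.~A.~Smith, and J.~A.~Platt, `Next generation' reservoir computing: an empirical data-driven expression of dynamical equations in time-stepping form, arXiv:2201.05193.

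\bibitem{gross} M.~Gross, Flow map learning in nonlinear vector autoregressive models: influence of the feature-library structure on the training error, arXiv:2605.31438.

\bibitem{zhang} Y.~Zhang, E.~R.~dos Santos, H.~Zhang, and S.~P.~Cornelius, How more data can hurt: Instability and regularization in next-generation reservoir computing, arXiv:2407.08641.

\bibitem{santos} E.~R.~dos Santos and E.~Bollt, On the emergence of numerical instabilities in Next Generation Reservoir Computing, arXiv:2505.00846.

\bibitem{berry} T.~Berry and S.~Das, Learning theory for dynamical systems, SIAM J. Appl. Dyn. Syst. \textbf{22}, 2082 (2023).

\bibitem{ainslie} C.~Ainslie, P.~Hassanzadeh, M.~W.~Mahoney, and A.~Chattopadhyay, Eigenanalysis framework for autoregressive neural emulators of multi-scale chaotic dynamics, arXiv:2608.16084.

\bibitem{dahlquist} G.~Dahlquist, Convergence and stability in the numerical integration of ordinary differential equations, Math. Scand. \textbf{4}, 33 (1956).

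\bibitem{hnw} E.~Hairer, S.~P.~N{\o}rsett, and G.~Wanner, \emph{Solving Ordinary Differential Equations I}, 2nd ed. (Springer, 1993), Chap.~III.

\bibitem{reimer} M.~Reimer, Finite difference forms containing derivatives of higher order, SIAM J. Numer. Anal. \textbf{5}, 725 (1968).

\bibitem{jeltsch} R.~Jeltsch and O.~Nevanlinna, Dahlquist's first barrier for multistage multistep formulas, BIT \textbf{24}, 538 (1984).

\bibitem{keller} R.~Keller and Q.~Du, Discovery of dynamics using linear multistep methods, arXiv:1912.12728.

\bibitem{du} Q.~Du, Y.~Gu, H.~Yang, and C.~Zhou, The discovery of dynamics via linear multistep methods and deep learning: Error estimation, arXiv:2103.11488.

\bibitem{lu} B.-Z.~Lu and R.~Tsai, Artifacts of numerical integration in learning dynamical systems, arXiv:2507.14491.

\bibitem{flat} S.~Barthelm\'e, P.-O.~Amblard, N.~Tremblay, and K.~Usevich, Gaussian process regression in the flat limit, Ann. Statist. \textbf{51}, 2471 (2023).

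\bibitem{jouanolou} J.-P.~Jouanolou, \emph{\'Equations de Pfaff alg\'ebriques}, Lecture Notes in Mathematics 708 (Springer, 1979).

\bibitem{mns} J.~Moulin Ollagnier, A.~Nowicki, and J.-M.~Strelcyn, On the non-existence of constants of derivations: the proof of a theorem of Jouanolou and its development, Bull. Sci. Math. \textbf{119}, 195 (1995).

\bibitem{rahman} Q.~I.~Rahman and G.~Schmeisser, \emph{Analytic Theory of Polynomials} (Oxford University Press, 2002).

\bibitem{brunovsky} P.~Brunovsk\'y, A classification of linear controllable systems, Kybernetika \textbf{6}, 173 (1970).

\bibitem{moller} H.~M.~M\"oller and T.~Sauer, H-bases for polynomial interpolation and system solving, Adv. Comput. Math. \textbf{12}, 335 (2000).

\end{thebibliography}

\end{document}
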